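# Quasi-Uniform Sampling under Insertions and Deletions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quasi-uniform sampling covers the $L$-deep points of a family of disks by a random subfamily that contains each disk with probability $O(1/L)$. We ask how much this sample must change when disks are inserted and deleted. For at most $n$ disks and an update sequence fixed in advance, we keep every probability at $O(k/L)$ while making $(n/L)^{O(1/k)}(\log n)^{O(1)}/L$ expected amortized changes per update. When $L\ge 512k$, we show that probability $k/L$ requires $(n/L)^{\Omega(1/k)}/(k^{3}L)$ changes, even for nested intervals. The cost is due to weights. For nets of small expected weight, with weights in $[1,\rho]$, the same trade-off holds with $\min\{\rho,n/L\}$ in place of $n/L$. In particular, unweighted nets of linear size need only $(\log n)^{O(1)}/L$ changes per update. We derive consequences for fractional set cover packing and for rounding a changing fractional cover.

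**Keywords:** Set cover, epsilon nets, dynamic algorithms, recourse

## 1. INTRODUCTION

Let $T$ be a family of at most $n$ disks in the plane, and let $1\le L\le n$ be an integer. A point is *$L$-deep* if it lies in at least $L$ of the disks, and a *net* is a subfamily that covers all $L$-deep points. Nets are the standard tool for rounding the linear programming relaxation of geometric set cover. In the unweighted problem one needs a net of size close to $|T|/L$. In the weighted problem one needs a net of weight close to $W/L$, where $W$ is the total weight of $T$.

An independent sample at rate $O(\log n)/L$ is a net with high probability [14]. Varadarajan [16] showed that the logarithm can be nearly removed for all weights at once, by a *quasi-uniform* sample: a random net that contains each disk with probability $2^{O(\log^* n)}/L$. Chan, Grant, Könemann and Sharpe [10] lowered this to $O(1/L)$. For a fixed family of disks, then, weights cost only a constant factor.

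The independent sample has a second virtue, which these constructions give up. When a disk is inserted or deleted, no other disk is affected. The algorithms of [16, 10] instead order the disks and let each decision depend on earlier ones, so one update may disturb the whole sample. This matters in the sensor application of [16], where the distribution of the sample is the schedule of the sensors. Our question is whether the disturbance can be avoided: *can a quasi-uniform sample be maintained with few changes?*

We now review related work. Dynamic set cover with few changes, or low *recourse*, is well studied for general set systems; see for example [13]. Bhattacharya, Buchbinder, Levin and Saranurak [6] maintain a fractional cover with nearly optimal movement, and round it with a loss that is logarithmic or linear in the frequency. In the geometric setting, [1, 11] give data structures with small update time, and [5] studies stable approximation of coverage problems. Bhore, Gupta and Kumar [7] treat the online problem, in which the solution only grows, for systems of low shallow-cell complexity. We know of no earlier study of the recourse of quasi-uniform samples or of low weight nets.

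### 1.1 Our Contribution

The family $T$ is initially empty, changes by one insertion or deletion at a time, and never has more than $n$ members. Identical copies are allowed. An algorithm knows $n$ and $L$, and after each update it must hold a net $N\subseteq T$. Its *recourse* is the number of times an object enters or leaves $N$. It has *amortized recourse* $r$ if its expected recourse is at most $rM$ on every fixed sequence of $M$ updates. Thus the updates do not depend on its random choices.

Since $L$ insertions can force a change, we always have $r\ge 1/L$. Recomputing the sample of [10] after every update gives $r=O(n/L)$. Our first result is a trade-off between uniformity and recourse.

**THEOREM 1.** *For every integer $k\ge1$ there is a probabilistic algorithm, with polynomial time per update, that maintains a net $N$ for a family of disks. At any given time each disk is in $N$ with probability $O(k/L)$, and the amortized recourse is*
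$$\frac{(n/L)^{O(1/k)}\,(\log n)^{O(1)}}{L}.$$

If we only want $N$ to have small weight, the spread of the weights can replace $n/L$. Throughout, let $\sigma=\min\{\rho,n/L\}$.

**THEOREM 2.** *Suppose that the disks have weights in $[1,\rho]$. For every integer $k\ge 1$ there is a probabilistic algorithm, with polynomial time per update, that maintains a net of expected weight $O(kW/L)$, where $W$ is the current weight of $T$. Its amortized recourse is $\sigma^{O(1/k)}(\log n)^{O(1)}/L$.*

For unit weights we may take $k=1$, and we get nets of expected size $O(|T|/L)$ with recourse within a polylogarithmic factor of $1/L$. For general weights, a constant $k$ leaves a polynomial factor. This factor is necessary.

**THEOREM 3.** *Let $k\ge1$ be an integer and let $512k\le L\le n$. Suppose that an algorithm maintains a net of expected weight at most $kW/L$ for intervals with weights in $[1,\rho]$. Then its amortized recourse is*
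$$\Omega\!\left(\frac{\sigma^{1/(2048k)}}{k^3L}\right).$$
*This holds even if the intervals and their weights come from a known pool in which any two intervals are nested or disjoint.*

Replacing each interval by the disk that has it as a diameter gives the same bound for disks. An algorithm that holds each disk with probability at most $k/L$ meets the hypothesis for all weights, so for such an algorithm we may take $\sigma=n/L$. For $k\le\log n$ and $L\ge512k$, Theorems 1 and 2 are therefore tight up to constant factors in $k$ and in the exponent, and polylogarithmic factors in the recourse. In particular, weights are no longer free once the family changes.

The algorithm has two parts. The first is a one-pass form of the forced additions of [16], in which each cell of the arrangement picks a representative by looking only at its own objects. Changes to the sample then do not propagate. The order that this rule needs is maintained by the method of Brodal and Fagerberg [8].

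The second part splits the objects into layers whose relevant shallow cells change slowly. It adapts the pruning and reinsertion in Chan's dynamic convex hull structure [9], which in turn builds on [4]. Barba et al. [3] obtain upper bounds of a similar shape for dynamic graph coloring, along with polynomial lower bounds from a construction on trees. Deletions are harmless for colorings, whereas they are the main difficulty for our algorithm.

### 1.2 Consequences for Set Cover Packing

View the disks as sensors, each with one unit of battery. A *schedule of length $z$* assigns a net to every instant of $[0,z]$ so that each disk is on for total time at most 1. This is the fractional set cover packing of [16]. Suppose that such a plan must be revised as sensors are added and withdrawn. The *cost* of a revision is the sum, over the disks, of the time during which the disk is on in exactly one of the two schedules.

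**COROLLARY 4.** *For every integer $k\ge1$, a schedule of length $\Omega(L/k)$ for disks can be maintained at amortized cost $(n/L)^{O(1/k)}(\log n)^{O(1)}$ per update. If $L\ge512k$, maintaining a schedule of length $L/k$ has amortized cost $\Omega((n/L)^{1/(2048k)}/k^4)$.*

*Proof.* Let $z=L/(ck)$ for a large constant $c$. Realize all random choices of the algorithm of Theorem 1 as functions of a uniformly random instant of $[0,z]$, and assign to each instant the resulting net. Each disk is on for time $z\cdot O(k/L)\le1$, and the cost is $z$ times the expected recourse.

Conversely, a uniformly random instant of a schedule of length $L/k$, chosen once at the start, gives an algorithm to which Theorem 3 applies. Its expected recourse is $k/L$ times the cost. $\square$

We make no claim about the time needed to write out these schedules.

**Organization of the Paper.** Section 2 collects the standard facts that we use. We prove Theorems 1 and 2 in Section 3, and Theorem 3 in Section 4. Section 5 applies them to weighted set cover. Section 6 treats other objects and lists some open problems.

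## 2. PRELIMINARIES

Logarithms are to base 2, and $n\ge2$. For a family $F$ and a point $p$, let $F_p$ be the set of objects of $F$ that contain $p$. We call the sets $F_p$ the *cells* of $F$, and $|F_p|$ the *depth* of $p$. We use only two properties of the objects, for families $F$ with at most $n$ members.

* **(P1)** $F$ has at most $\phi|F|$ cells of size two, where $\phi\ge2$ is an integer.
* **(P2)** $F$ has at most $c_0(|F|+1)^d$ cells, where $c_0$ and $d$ are constants.

For disks, $d=2$ and $\phi=O(1)$, since their union complexity is linear [15, 12]. Copies and degeneracies do not matter: we can enlarge and perturb the disks slightly while preserving a witness point for every cell. Hidden constants may depend on $c_0$ and $d$, but we show the dependence on $\phi$.

Let $G_j(F)$ be the graph on $F$ in which two objects are adjacent if they share a cell of size at most $j$. The first lemma is the sampling argument of Clarkson and Shor [12].

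**LEMMA 5.** *For $j\ge2$, the graph $G_j(F)$ has at most $3\phi j|F|$ edges.*

*Proof.* Keep each object with probability $1/j$. Each edge becomes a cell of size two with probability at least $j^{-2}(1-1/j)^{j-2}\ge 1/(3j^2)$. The expected number of such cells is at most $\phi|F|/j$. $\square$

The second is the $\varepsilon$-net theorem [14], in the form that we need.

**LEMMA 6.** *Let $\mathcal R$ be a collection of subsets of $Y$, each of size at least $s$, with at most $c_0(|Z|+1)^{d+2}$ distinct traces on any $Z\subseteq Y$. Sample each element of $Y$ independently with probability $q$, where $qs\ge8$. The probability that the sample misses some member of $\mathcal R$ is at most $c_1(q|Y|)^{d+2}2^{-qs/2}$, for a constant $c_1\ge 1$.*

*Proof.* Take two independent samples $R,R'$, and let $Z=R\cup R'$. If $R$ misses a member of $\mathcal R$, then by Chebyshev's inequality $R'$ contains at least $qs/2$ of its elements with probability at least $1/2$.

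Given $Z$, its elements lie outside $R$ independently, each with probability at most $1/2$. So the probability in question is at most $2c_0\,\mathbb E[(|Z|+1)^{d+2}]\,2^{-qs/2}$. Finally, $|Z|$ is binomial with mean at most $2q|Y|$, and $q|Y|\ge8$ if $\mathcal R$ is nonempty. $\square$

The third is the result of Brodal and Fagerberg [8], restated for vertex orders.

**LEMMA 7.** *A graph with at most $n$ vertices starts with no edges and undergoes $M$ edge insertions and any number of edge deletions. Isolated vertices may come and go. Suppose that at all times every set of $x$ vertices spans at most $\alpha x$ edges, for an integer $\alpha\ge1$. Keep the vertices in an order, and whenever a vertex has more than $4\alpha$ earlier neighbors, move it to the front. Then there are $O(M\log n)$ moves.*

*Proof.* For the analysis, we maintain an orientation with out-degrees at most $2\alpha$. Suppose that an insertion raises the out-degree of $u$ to $2\alpha+1$. Let $Z_i$ be the set of vertices reachable from $u$ in at most $i$ steps. If all vertices of $Z_i$ have out-degree at least $2\alpha$, then $|Z_{i+1}|\ge2|Z_i|$. Hence a path of length at most $\log n$ leads from $u$ to a vertex of out-degree less than $2\alpha$. We reverse this path.

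Call an edge *bad* if it points to its later endpoint. An insertion creates at most $1+\log n$ bad edges. Moving a vertex makes at most $2\alpha$ edges bad and repairs at least $2\alpha+1$. $\square$

## 3. MAINTAINING THE SAMPLE

In this section we establish Theorems 1 and 2. We first describe the rule by which a cell picks its representative, and then the layers.

### 3.1 Representatives

Let $V$ be an ordered family of objects, and give each $v\in V$ an independent uniform label $U_v\in[0,1]$. Let $a=2^t$ for an integer $t\ge0$, and let $\beta=c\log\phi$ for a sufficiently large constant $c$.

Given $E\subseteq V$ with $|E|\ge a$, split the first $a$ objects of $E$ into consecutive blocks $E^0,\dots,E^t$, where $|E^i|=a/2^{i+1}$ for $i<t$ and $|E^t|=1$. An object $v\in E^i$ is *eligible* for $E$ if
$$U_v\le q_i:=\min\{1,\ \beta(i+1)2^i/a\}.$$
The *representative* of $E$ is its first eligible object. It exists because $q_t=1$, and it depends only on the order and the labels within $E$.

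**LEMMA 8.** *Let $\mathcal E$ be a collection of cells of $V$, each of size at least $a$. Suppose that $v$ shares a member of $\mathcal E$ with at most $24\phi a$ earlier objects. Then $v$ represents some member of $\mathcal E$ with probability at most $4\beta/a$.*

*Proof.* Let $Y$ be the set of these earlier objects. For $1\le i\le t$, let $A_i$ be the event that some $E\in\mathcal E$ with $v\in E^i$ has no eligible object in $E^{i-1}$. These blocks $E^{i-1}$ are subsets of $Y$, so $A_i$ is independent of $U_v$.

We claim that $\Pr[A_i]\le4^{-i}$. This is clear if $q_{i-1}=1$. Otherwise we apply Lemma 6 to the blocks, with $q=q_{i-1}$ and $s=a/2^i$. Each block is the intersection of a cell with an interval of the order, so (P2) gives the required bound on traces. We have $qs=\beta i/2$ and $q|Y|\le12\phi\beta i2^i\le(48\phi\beta)^i$. Thus, for $c$ large enough,
$$\Pr[A_i]\le\left(c_1(48\phi\beta)^{d+2}\,2^{-\beta/4}\right)^i\le4^{-i}.$$

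If $v\in E^i$ represents $E$, then $U_v\le q_i$, and for $i\ge1$ the event $A_i$ occurs. The probability that $v$ is a representative is therefore at most
$$\sum_{i=0}^t q_i4^{-i}\le\frac\beta a\sum_{i\ge0}(i+1)2^{-i}=\frac{4\beta}{a}.\qquad\square$$

### 3.2 Layers

One object can belong to very many shallow cells, and a few deletions can turn very many deep cells into shallow ones. The next lemma, which follows the idea of [9], deals with both problems by setting aside a few objects.

Fix an integer $\Delta\ge4$ and a power of two $J\ge4$. Let
$$\ell=\lceil\log n\rceil,\qquad D=12\phi\ell\Delta,\qquad \Gamma_0=c_0(DJ+2)^d.$$

**LEMMA 9.** *For a family $S$ of at most $n$ objects there are a subfamily $B$, a collection $\mathcal B$ of cells of $B$, and sets $Q(X)\subseteq B$ for $X\subseteq S$, with the following properties.*

1. *$|S\setminus B|\le|S|/(2\Delta)$.*
2. *The members of $\mathcal B$ have size at most $J$, and each object is in at most $\Gamma_0$ of them.*
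3. *$Q(X)$ is monotone in $X$, and $|Q(X)|\le4D\ell|X|$.*
4. *If $p$ has depth less than $J/2$ in $S\setminus X$, then $B_p\in\mathcal B$ or $B_p\subseteq X\cup Q(X)$.*

*Proof.* The *scales* are $J,2J,4J,\dots$, up to the first of these that is at least $|S|$. There are at most $\ell$ scales. Set $S^j=S$ for the largest scale $j$. Going down through the scales, let $H_j=G_j(S^j)$, and let $S^{j/2}$ consist of the objects of degree at most $Dj$ in $H_j$. Put
$$B=S^{J/2},\qquad \mathcal B=\{B_p: |S^J_p|\le J\}.$$

By Lemma 5, each scale discards at most $6\phi|S|/D$ objects. This gives (1).

Let $Z$ consist of an object $v\in B$ and its $H_J$-neighbors in $B$. Every member of $\mathcal B$ that contains $v$ is a cell of $Z$, and $|Z|\le DJ+1$. So (P2) gives (2).

Let $Q(X)$ be the set of $v\in B$ that, for some scale $j\ge2J$, have more than $j/4$ neighbors in $H_j$ belonging to $X\cap S^{j/2}$. Objects of $S^{j/2}$ have degree at most $Dj$ in $H_j$, so each scale contributes at most $4D|X|$ objects. This gives (3).

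For (4), let $j$ be the least scale with $|S^j_p|\le j$. If $j=J$, then $B_p\in\mathcal B$. Otherwise $|S^{j/2}_p|>j/2$. Fewer than $J/2\le j/4$ objects of $S^{j/2}_p$ lie outside $X$, so more than $j/4$ lie in $X$. Every $v\in B_p\setminus X$ shares the cell $S^j_p$ with all of these, and hence $v\in Q(X)$. $\square$

**LEMMA 10.** *Let $F$ be initially empty and undergo insertions and deletions, with $|F|\le n$. A deterministic online algorithm maintains a partition of $F$ into layers $V_0,V_1,\dots$, and collections $\mathcal E_i$ of nonempty cells of $V_i$ of size at most $J$, such that the following hold for some $\Gamma=(\Delta J\phi\log n)^{O(1)}$.*

(a) *If $p$ has depth less than $J/2$ in $F$, then every nonempty $(V_i)_p$ is in $\mathcal E_i$.*

(b) *Each object is in at most $\Gamma$ of the sets.*

(c) *During the first $M$ updates, sets enter or leave the collections $\mathcal E_i$ at most $\Gamma M$ times.*

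(d) *$|V_i|\le4|F|/\Delta^i$ for all $i$.*

*Proof.* We work in epochs. At the start of an epoch we set $m=2|F|$, and the epoch lasts while $m/4\le|F|\le m$. Let $K\ge0$ be the least integer with $m/\Delta^K\le\Delta$, so that $K\le\ell$. The layers are $V_0,\dots,V_K$. We write $F_i=V_i\cup\dots\cup V_K$, and we call $m/\Delta^i$ the *capacity* of $F_i$.

To *rebuild from $i$*, set $S_i=F_i$. For $h=i,\dots,K-1$, apply Lemma 9 to $S_h$ to obtain $B_h,\mathcal B_h,Q_h$, and set
$$V_h=B_h,\qquad X_h=\emptyset,\qquad S_{h+1}=S_h\setminus B_h.$$
Finally set $V_K=S_K$. If $F_i$ was within its capacity, then afterwards each $F_h$ with $h>i$ is within half of its capacity. An epoch starts with a rebuild from 0, with $F_0=F$.

Within an epoch, an update is handled as follows.

1. An inserted object joins $V_K$.
2. A deleted object leaves its layer, and joins $X_h$ for each $h<K$ such that it belongs to $S_h$. All objects of $V_h\cap Q_h(X_h)$ are then *evicted* from $V_h$ to $V_K$. An eviction does not count as a deletion.
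3. If some $F_i$ exceeds its capacity, take the least such $i$, which is positive, and rebuild from $i-1$.

After the update all capacities are respected. This gives (d), and also $|V_K|\le\Delta$.

For $h<K$, let $\mathcal E_h$ consist of the nonempty sets $E\cap V_h$ with $E\in\mathcal B_h$. Let $\mathcal E_K$ consist of all nonempty cells of $V_K$ of size at most $J$; there are at most $\Gamma_0$ of these. Property (b) follows from Lemma 9(2). For $h<K$ we have $V_h=B_h\setminus(X_h\cup Q_h(X_h))$ and $S_h\setminus X_h\subseteq F$, so (a) follows from Lemma 9(4). For $h=K$ it is immediate.

It remains to prove (c). Between two rebuilds of layer $h$, at most $4D\ell|X_h|$ objects are evicted from it. A deletion contributes to at most $\ell$ of the sets $X_h$. Calling insertions and evictions *arrivals*, we thus have at most $(1+4D\ell^2)M$ arrivals.

A rebuild from $i-1$ in Step 3 involves at most $m/\Delta^{i-1}$ objects. Since the last rebuild from an index less than $i$, the set $F_i$ has grown by more than $m/(2\Delta^i)$, and it grows only through arrivals. So we can charge $2\Delta$ to each of these arrivals, and an arrival is charged at most once for each $i$. An epoch lasts more than $m/4$ updates, so the rebuilds that start epochs involve $O(M)$ objects in total. Altogether, rebuilds involve $O(\Delta D\ell^3M)$ objects.

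In the layers $h<K$, a deletion or eviction creates at most $\Gamma_0$ new sets, and a rebuild creates at most $\Gamma_0$ per object involved. In layer $K$, an update creates at most $\Gamma_0$. Every set that leaves was created earlier, and (c) follows. $\square$

### 3.3 Proof of Theorems 1 and 2

Let $L_0=\lceil c_2\log n\rceil$ for a sufficiently large constant $c_2$. If $L\le2L_0$, put $q=1$ and $L'=L$. Otherwise put $q=2L_0/L$ and $L'=L_0$. In both cases $q/L'\le2/L$.

Let $J$ be the least power of two that is at least $2L_0L'$, so that $J=O(\log^2n)$. We choose $\Delta$ at the end. Define thresholds
$$\lambda_i=\frac{L'}{2k}\quad(0\le i<k),\qquad\lambda_{k+j}=\frac{L'}{2^{j+2}}\quad(j\ge0).$$
Their sum is $L'$. The algorithm is the following.

1. Each inserted object is admitted to a subfamily $F$ with probability $q$, and stays there until it is deleted. An admitted object receives a uniform label and is *marked* with probability $1/L'$. All these choices are independent.
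2. Maintain the layers of Lemma 10 for $F$. A set $E\in\mathcal E_i$ is *active* if $|E|\ge\lambda_i$. Its *class* is the power of two $a$ with $a\le|E|<2a$.
3. For each class $a$, consider the graph on $F$ that joins two objects if they share an active set of class $a$. Maintain an order for this graph by Lemma 7, with $\alpha=6\phi a$. After each update, delete the obsolete edges before inserting the new ones.
4. Each active set picks its representative, using its class $a$ and the order for that class. Let $N^*$ consist of the representatives and the marked objects.
5. Output $N=N^*$ if this is a net for $T$, and output $N=T$ otherwise.

Lemma 7 applies in Step 3. Indeed, no edge joins different layers, and the subgraph induced on any $Z\subseteq V_i$ is contained in $G_{2a}(Z)$, which has at most $6\phi a|Z|$ edges. Each update takes polynomial time, as the cells can be enumerated in polynomial time.

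*Step 5 rarely outputs $T$.* Fix a time. By the Chernoff bound, a given $L$-deep point has depth less than $L'$ in $F$ with probability at most $e^{-L_0/4}$. Given $F$, a point of depth at least $J/2$ in $F$ is missed by the marked objects with probability at most $e^{-J/(2L')}\le e^{-L_0}$. By (P2) and the union bound, with probability at least $1-n^{-2}$ neither failure occurs at any point.

Suppose that neither occurs, and let $p$ be $L$-deep. If its depth in $F$ is at least $J/2$, a marked object covers it. Otherwise, since its depth in $F$ is at least $L'$, some layer has $|(V_i)_p|\ge\lambda_i$. By Lemma 10(a) this cell is active, and its representative covers $p$. So $N^*$ is a net.

*Recourse.* Suppose that $M'$ of the $M$ updates concern admitted objects, so that $\mathbb E M'=qM$. The active sets change at most $\Gamma M'$ times, causing at most $J^2\Gamma M'$ edge insertions. By Lemma 7 there are $O(J^2\Gamma M'\log n)$ moves. Moving $v$ changes the internal order only of the at most $\Gamma$ sets that contain $v$. Hence $N^*$ changes $O(J^2\Gamma^2M'\log n)$ times.

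Step 5 adds at most $2n\cdot n^{-2}\le2/L$ expected changes per update. Since $q=O(\log n)/L$, the amortized recourse is
$$(\Delta\phi\log n)^{O(1)}/L.\tag{1}$$

*Probabilities.* Condition on all admission decisions. The layers and the orders are then determined, and they do not depend on the labels. An active set of layer $i$ has class $a>\lambda_i/2$. Summing Lemma 8 over these classes, an object of $V_i$ is in $N^*$ with conditional probability at most
$$\frac1{L'}+\frac{16\beta}{\lambda_i}=\begin{cases}O(k\log\phi/L')&\text{if }i<k,\\ O(2^j\log\phi/L')&\text{if }i=k+j.\end{cases}\tag{2}$$

For Theorem 1, take $\Delta=\max\{4,\lceil(9qn)^{1/k}\rceil\}$, which is $O((n/L)^{1/k}\log n)$. At a fixed time, $|F|\le2qn$ except with probability at most $n^{-2}$. This is trivial if $q=1$, and otherwise follows from the Chernoff bound, as $qn\ge2L_0$. When $|F|\le2qn$, Lemma 10(d) shows that all layers $i\ge k$ are empty. So each object is in $N$ with probability at most
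$$q\cdot O(k\log\phi/L')+2n^{-2}=O(k\log\phi/L).$$
Together with (1), this proves Theorem 1.

For Theorem 2, we use Theorem 1 if $\rho\ge n/L$. Otherwise take $\Delta=\max\{4,\lceil\rho^{1/k}\rceil\}$. Writing $w$ for weight, Lemma 10(d) gives
$$w(V_{k+j})\le\frac{4\rho|F|}{\Delta^{k+j}}\le4^{1-j}\,w(F).$$
By (2), the conditional expected weight of $N^*$ is $O(k\log\phi/L')\,w(F)$. Now $\mathbb E\,w(F)=qW$, and Step 5 adds at most $W/n^2$. So the expected weight of $N$ is $O(k\log\phi)\,W/L$. Together with (1), this proves Theorem 2. $\square$

## 4. THE LOWER BOUND

In this section we prove Theorem 3. We insert random intervals level by level, from the leaves of a tree upwards. Each level is redrawn so often that the algorithm cannot afford to adapt the lower levels to it. We show that the depth of the uncovered points then grows by a constant number of levels' worth at each step, until it reaches $L$.

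Put
$$\Lambda=512k,\quad H=4\Lambda+1,\quad R=\left\lfloor\frac{\sigma^{1/(4\Lambda)}}{256\Lambda}\right\rfloor,\quad b=128\Lambda R,\quad g=\left\lceil\frac L\Lambda\right\rceil\le\frac{2L}\Lambda.$$
If $R<16\Lambda$, then $\sigma^{1/(4\Lambda)}=O(k^2)$. The theorem then follows from the bound $r\ge1/L$, obtained by inserting $L$ copies of one interval. So assume that $R\ge16\Lambda$.

**The updates.** Take a complete $b$-ary tree with levels $1,\dots,H$, the leaves being at level 1. Level $h$ has $n_h=b^{H-h}$ nodes. Identify the nodes with intervals, so that the children of a node are disjoint subintervals of it and leave some point of it uncovered.

To *switch on* a node of level $h$, insert $g$ copies of it, each of weight $(2b)^{h-1}$. To switch it off, delete them. A node is *chosen* if one of its copies is in $N$. Since $(2b)^{H-1}\le\sigma$, the weights lie in $[1,\rho]$, and there are never more than $2gb^{H-1}\le n$ intervals.

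A *round of level $h$* has three steps.

1. Toss a fresh fair coin for each node of level $h$, and switch on the nodes that get heads.
2. If $h<H$, perform $b$ rounds of level $h+1$.
3. Switch off the nodes of level $h$.

The update sequence is one round of level 1. It contains $b^{h-1}$ rounds of level $h$, and at most $2gHn_1$ updates. It does not depend on the algorithm's random choices. If the algorithm has amortized recourse $r$, its expected total recourse is thus at most $sn_1$, where $s=2gHr$. Suppose, for a contradiction, that
$$s\le\frac{R}{2048\Lambda^2}.\tag{3}$$

For the analysis, we *select* one round of each level. The selected round of level $h+1$ is a uniformly random one of the $b$ rounds inside the selected round of level $h$. Rounds of the same level are disjoint in time, so
$$\mathbb E[\text{recourse during the selected round of level }h]\le sn_1/b^{h-1}=sn_h.\tag{4}$$
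At the start of the selected round of level $h+1$, only nodes of levels at most $h$ are on, and $W\le2gn_h(2b)^{h-1}$. The weight guarantee therefore gives, at this moment,
$$\mathbb E[\text{number of chosen nodes of level }h]\le\frac kL\cdot2gn_h\le\frac{n_h}{128}.\tag{5}$$

**Scores.** Let $u$ be a node of level $h$, and consider the start of the selected round of level $h$. The *score* $y(u)$ is the largest integer $y\ge1$ such that at least $R$ children of $u$ each contain a point that is not covered by $N$ and lies in at least $y$ nodes that are on. If there is no such integer, $y(u)=0$. A point in $\Lambda$ nodes that are on is $L$-deep, so $y(u)\le\Lambda-1$.

Call $u$ *intact* if, during this round, fewer than $R$ changes to $N$ involve copies of proper descendants of $u$. An intact node has the following property.

> $(*)$ Throughout the round, some point of $u$ lies in at least $y(u)$ proper descendants of $u$ that are on, and in no chosen proper descendant.

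If $y(u)=0$, take a point in no child of $u$. Otherwise, one of the $R$ children in the definition of $y(u)$ has no change in its subtree, and its point serves. By (4), the expected number of nodes of level $h$ that are not intact is at most $sn_h/R$.

Let $Y_h$ be the expected average score at level $h$. We show that $Y_{h+1}\ge Y_h+1/4$ for $h<H$.

Let $v$ be a node of level $h+1$. List its children by nonincreasing score, breaking ties by a fixed rule. Let $\mu$ be their average score, and let $\theta$ be the score of child number $8R$. Only the first $8R$ children can have scores above $\theta$, so
$$\mu\le\theta+8R\Lambda/b=\theta+1/16.\tag{6}$$
The list is determined before the coins of the selected round of level $h$ are tossed. Call $v$ *bad* if, for that round, one of the following holds:

(i) at least $R$ children of $v$ are not intact;

(ii) fewer than $2R$ of the first $8R$ children are switched off by their coins, that is, get tails;

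(iii) fewer than $b/8$ of the first $b/2$ children get heads.

By Chebyshev's inequality, (ii) and (iii) each have probability at most $1/(2R)$. The expected fraction of nodes of level $h+1$ that satisfy (i) is at most $sb/R^2=128\Lambda s/R$. By (3) and $R\ge16\Lambda$, the expected fraction of bad nodes is at most $1/(8\Lambda)$.

Call $v$ *crowded* if at least $b/16$ of its children are chosen at the start of the selected round of level $h+1$. By (5), the expected fraction of crowded nodes is at most $1/8$.

Suppose that $v$ is not bad. At least $R$ of its first $8R$ children are off and intact. When $y(v)$ is measured, $v$ and its ancestors are off, so $(*)$ gives $y(v)\ge\theta\ge\mu-1/16$. We improve this in two cases.

* Suppose that child number $b/2$ has score less than $\theta$. Then half of the children have score at most $\theta-1$, and (6) improves to $\mu\le\theta+1/16-1/2$. So $y(v)\ge\mu+7/16$.
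* Suppose instead that the first $b/2$ children all have score at least $\theta$, and that $v$ is not crowded. At least $b/8-b/16-R\ge R$ of them are on, intact and not chosen. By $(*)$, each contains an uncovered point that lies in at least $\theta+1$ nodes that are on. So $y(v)\ge\theta+1\ge\mu+7/16$.

If $v$ is bad, we still have $y(v)\ge0$ and $\mu\le\Lambda-1$. In all cases, then,
$$y(v)\ge\mu+\frac7{16}-\frac12\,\mathbf 1[v\text{ is crowded}]-\Lambda\,\mathbf 1[v\text{ is bad}].$$
Averaging over $v$ and taking expectations gives
$$Y_{h+1}\ge Y_h+\frac7{16}-\frac1{16}-\frac18=Y_h+\frac14.$$
Hence $Y_H\ge(H-1)/4=\Lambda$, although every score is at most $\Lambda-1$. So (3) is false. Since $gH\le10L$, we conclude that
$$r=\frac s{2gH}=\Omega\!\left(\frac R{\Lambda^2L}\right)=\Omega\!\left(\frac{\sigma^{1/(2048k)}}{k^3L}\right).\qquad\square$$

## 5. WEIGHTED SET COVER

Suppose that we are given $n$ disks with weights in $[1,\rho]$. A sequence of nonempty finite point sets $P^1,P^2,\dots$, each covered by the disks, is fixed in advance and revealed online. We must hold a cover of the current set.

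Suppose first that each $P^\tau$ comes with a fractional cover $x^\tau\in[0,1]^n$, also fixed in advance, and let $x^0=0$. We round it by the usual device of making copies of the disks [16].

Draw an independent uniform $\xi_t\in[0,1)$ for each disk $t$, once. At time $\tau$, keep $\lfloor2nx^\tau_t+\xi_t\rfloor$ copies of $t$. There are at most $2n^2$ copies in all, and each point of $P^\tau$ lies in at least $2n-n=n$ of them. The expected number of copies of $t$ is $2nx_t^\tau$, and the expected number of updates at time $\tau$ is $2n\|x^\tau-x^{\tau-1}\|_1$.

We run the algorithm of Theorem 2 on the copies, with $L=n$, and output the disks that have a copy in the net. We conclude:

**THEOREM 11.** *For every integer $k\ge1$, such a sequence of fractional covers by $n$ disks with weights in $[1,\rho]$ can be rounded online. The cover at time $\tau$ has expected weight $O(k)\,w\cdot x^\tau$, and the expected total recourse is at most*
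$$\min\{\rho,n\}^{O(1/k)}(\log n)^{O(1)}\sum_\tau\|x^\tau-x^{\tau-1}\|_1.$$

Fractional covers are supplied by Theorem 1.1 of [6]. For bodies in $\mathbb R^n_+$ given online by nonnegative covering and packing constraints, it yields a deterministic algorithm that satisfies the covering constraints and violates the packing constraints by a factor of at most 2. Its total $\ell_1$ movement is $O(\log n)$ times that of any sequence of points in the bodies.

Take the body of fractional covers of $P^\tau$ whose weight is at most $c$ times the fractional optimum. Here $c$ is a constant that bounds the integrality gap for disks [10], so the body contains every optimal cover. Truncating the coordinates of the resulting fractional covers at 1 does no harm. Theorem 11 now gives the following.

**COROLLARY 12.** *In the setting above, let $M^*$ be the least total recourse of a sequence of optimal covers, starting from the empty family. For every integer $k\ge1$, one can maintain online a cover whose expected weight is $O(k)$ times the optimum, with expected total recourse at most $\min\{\rho,n\}^{O(1/k)}(\log n)^{O(1)}M^*$.*

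For unweighted disks this is a constant factor approximation with polylogarithmically competitive recourse. The rounding in [6], which applies to all set systems, has a logarithmic approximation factor at polylogarithmically competitive recourse. Theorem 3 concerns nets, and we do not claim that Corollary 12 is tight.

## 6. CONCLUSIONS

Section 3 used only (P1) and (P2), so it proves the following more general statement.

**THEOREM 13.** *Theorems 1 and 2 hold for any class of objects that satisfies (P1) and (P2), with the probability and the weight multiplied by $\log\phi$ and the recourse multiplied by $\phi^{O(1)}$. The update time is polynomial if the cells can be enumerated in polynomial time.*

For pseudo-disks and for half-spaces in $\mathbb R^3$ we have $\phi=O(1)$. For fat triangles $\phi=O(\log^*n)$ by [2], and the probability is $O(k\log\log^*n)/L$. Theorem 3 applies to all these classes, since it needs only a tree of nested objects.

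Several questions remain. Our recourse bounds are amortized, and the net depends on the history of the updates. Is the same trade-off attained by a sampler whose output depends only on the current family and on shared random bits? Can unweighted nets of linear size for disks be maintained with recourse $O(1/L)$? Finally, we have counted all changes equally. If changes and updates are both measured by weight, the lower bound of Section 4 no longer applies, and polylogarithmic overhead may be possible for all weights.
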